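# A Short Proof of the Selection Consistency of the Lasso for Non-linear Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso fits a linear model, yet it can identify the relevant features of a non-linear target. Zhang, Ray and Guo (2016) state this for Gaussian features and an unknown link function, with a bound on the failure probability whose rate depends on the link. We give a short, self-contained proof of their theorem. Expanding one square shows that any sign error forces a large sampling error, and one application of Markov's inequality finishes the argument. No random matrix is inverted, and no uniqueness argument or limit theorem is needed. The resulting bound has explicit constants, and for every admissible link it attains the rate that the original theorem states for linear links.

## 1. Introduction

A feature selection method should, with enough data, keep the features on which the target depends and discard the others. For the Lasso (Tibshirani, 1996), which adds an $\ell_1$ penalty to least squares, this property is well understood when the target is linear. In applications the linear model is seldom correct, so it matters whether the property survives misspecification.

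Zhang, Ray and Guo (2016) study targets that are an unknown function of a sparse linear combination of Gaussian features. Their main result, Theorem 3.4, says that under an irrepresentable condition the Lasso recovers the signs of a scalar multiple of the true weights with high probability. Their argument treats relevant and irrelevant features separately. It draws on the asymptotic normality of least squares, Gaussian tail bounds, Stein's lemma and a link-dependent variance estimate.

In this paper we prove the same theorem by comparing the Lasso solution and its subgradient with their population counterparts. The two differences have a nonnegative inner product, so a single inequality controls both. The first difference detects a relevant feature that is lost or has the wrong sign. The second detects an irrelevant feature that is selected.

Section 2 fixes the model and reviews earlier proofs. Section 3 proves the theorem and records two by-products, and Section 4 concludes.

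## 2. Definitions, Notation and Related Work

**Model setup.** The data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of a pair $(x,y)$ with

$$y=g(x^Tw)+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$

where $\epsilon$ is independent of $x$ and the measurable link $g$ is unknown. The dimension $p$ and the unit vector $w\in\mathbb R^p$ are fixed. The subscript $r$ refers to the coordinates where $w$ is nonzero, which we list first, and $z$ refers to the rest. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Signs are taken coordinatewise, with $\operatorname{sign}(0)=0$.

For $\lambda>0$, the Lasso estimate $\hat w$ is any minimizer of

$$\sum_{i=1}^n (y_i-x_i^Ta)^2+\lambda\|a\|_1,\qquad a\in\mathbb R^p. \tag{$*$}$$

Its signs are to be compared with those of

$$\theta=\mu w,\qquad \mu=\frac{\operatorname{Cov}(g(x^Tw),x^Tw)}{\operatorname{Var}(x^Tw)}.$$

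**Definition 2.1** ($\mu$-sign consistency). *The Lasso is $\mu$-sign consistent if $P(\operatorname{sign}(\hat w)=\operatorname{sign}(\mu w))\to1$ as $n\to\infty$.*

When $\mu\ne0$ this implies selection consistency, that is, recovery of the support of $w$ with probability tending to one.

**Assumptions.** We assume that $\Sigma$ is invertible and that $Ey^4<\infty$. Zhang et al. (2016) make both assumptions, together with differentiability and integrability conditions on $g$ that we do not need.

### 2.1. Related Work

The standard route to sign recovery goes back to Fuchs (2004), Meinshausen and Bühlmann (2006) and Zhao and Yu (2006), and was developed by Wainwright (2009) as the primal-dual witness method. One solves the sample optimality equations on the true support and verifies that the result is the Lasso solution. Zhang et al. (2016) follow this route. So do Neykov, Liu and Cai (2016), who treat non-linear links in growing dimension under a stronger irrepresentable condition.

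In fixed dimension, Bach (2008) proves recovery of the support of the best linear predictor under misspecification, without a rate. Brillinger (1982) had identified that predictor as $\mu w$ for Gaussian features. The closest statement to our Proposition 3.3 is Theorem 1 of Vaiter, Peyré and Fadili (2014), a deterministic stability result for general partly smooth penalties with an unspecified constant. Combined with Brillinger's identity and Chebyshev's inequality, it would give the same power of $n$ as our bound. Its proof is again a witness construction, with a perturbation analysis of the restricted inverse Gram matrix.

The ideas we use have the following sources.

- Bach (2009) compares the Lasso with the solution of a noiseless problem, for fixed designs.
- Duval and Peyré (2015) control the support through the nonexpansiveness of the dual solution.
- Fadili, Malick and Peyré (2017) and Fadili et al. (2019) read the support off the convergence of a solution together with its subgradient. The latter paper obtains an almost sure result for random designs, without a rate.
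- The square expanded in (5) below is the one behind the firm nonexpansiveness of proximal maps (Minty, 1962; Moreau, 1965).

Our contribution is the short argument obtained by expanding this square in the metric of the population covariance. The fluctuation of the Gram matrix then enters only as an additive error.

## 3. Selection Consistency of the Lasso

We first collect the elementary facts that the proof uses. Throughout, put

$$S=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad b=\frac1n\sum_{i=1}^n x_iy_i,\qquad t=\frac{\lambda}{2n},$$

and fix $K$ such that all eigenvalues of $\Sigma$, and hence of $\Sigma^{-1}$, lie in $[1/K,K]$.

### 3.1. Theoretical preparations

**Lemma 3.1** (Brillinger, 1982). *$E[xy]=\Sigma\theta$.*

*Proof.* Let $T=x^Tw$. The centered vector $x-\Sigma w\,T/ET^2$ is jointly Gaussian with $T$ and uncorrelated with it, so it is independent of $T$. Multiplying it by $g(T)$ and taking expectations gives $E[xg(T)]=\Sigma w\,E[Tg(T)]/ET^2=\Sigma\theta$. Also $E[x\epsilon]=0$. □

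The subdifferential of the $\ell_1$ norm at $a$ is

$$\partial(a)=\{c\in[-1,1]^p:\ c_j=\operatorname{sign}(a_j)\text{ whenever }a_j\neq0\}.$$

Up to an additive constant, $(*)$ is $2n$ times $\frac12a^TSa-b^Ta+t\|a\|_1$. The first order condition at a minimizer is therefore

$$\xi:=(b-S\hat w)/t\in\partial(\hat w). \tag{1}$$

The subdifferential is monotone: for $c\in\partial(a)$ and $c'\in\partial(a')$,

$$(a-a')^T(c-c')=(\|a\|_1-a^Tc')+(\|a'\|_1-a'^Tc)\ge0. \tag{2}$$

**Definition 3.2** (Strong $\mu$-irrepresentable condition). *The condition holds with constant $s\in(0,1]$ if $\|\Sigma_{zr}\Sigma_{rr}^{-1}\operatorname{sign}(\theta_r)\|_\infty\le1-s$.*

### 3.2. Main Result

Assume the condition of Definition 3.2. We compare $(\hat w,\xi)$ with the deterministic pair $(v,\zeta)$ given by

$$u=\begin{pmatrix}\Sigma_{rr}^{-1}\operatorname{sign}(\theta_r)\\0\end{pmatrix},\qquad v=\theta-tu,\qquad \zeta=\Sigma u .$$

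Suppose that $t$ is small enough that

$$t(1+|u_j|)\le|\theta_j|\quad\text{whenever }\theta_j\ne0. \tag{3}$$

Directly from the definitions, $\|v\|\le2\|\theta\|=2|\mu|$ and

$$\begin{aligned}
\theta_j\neq0\ &\Longrightarrow\ \operatorname{sign}(\theta_j)\,v_j\ge t\ \text{ and }\ \zeta_j=\operatorname{sign}(\theta_j),\\
\theta_j=0\ &\Longrightarrow\ v_j=0\ \text{ and }\ |\zeta_j|\le1-s.
\end{aligned}\tag{4}$$

In particular $\zeta\in\partial(v)$. This includes the case $\mu=0$, where $u=v=\zeta=0$.

**Proposition 3.3.** *Assume the strong $\mu$-irrepresentable condition and (3), and let $\eta=(b-Sv)/t-\zeta$. If $\operatorname{sign}(\hat w)\ne\operatorname{sign}(\theta)$, then*

$$K\big(\|\eta\|/s+\|S-\Sigma\|\big)\ge1 .$$

*Proof.* Put $h=(\hat w-v)/t$, $d=\xi-\zeta$ and $N=(\|h\|^2+\|d\|^2)^{1/2}$. By (1) and (2),

$$Sh+d=\eta,\qquad h^Td\ge0 .$$

Let $j$ be a coordinate with the wrong sign. If $\theta_j\ne0$, then $|h_j|\ge1$ by (4). If $\theta_j=0$, then $\hat w_j\neq0$, so $|\xi_j|=1$ and $|d_j|\ge s$ by (4). In both cases $N\ge s$. Now expand:

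$$K\|\Sigma h+d\|^2\ \ge\ (\Sigma h+d)^T\Sigma^{-1}(\Sigma h+d)\ =\ h^T\Sigma h+2h^Td+d^T\Sigma^{-1}d\ \ge\ N^2/K. \tag{5}$$

Since $\Sigma h+d=\eta-(S-\Sigma)h$, this gives $N\le K(\|\eta\|+\|S-\Sigma\|N)$. Divide by $N$ and use $N\ge s$. □

**Theorem 3.4** ($\mu$-sign consistency). *Suppose that the assumptions of Section 2 and the strong $\mu$-irrepresentable condition hold. Let $M=E[\|x\|^2(|y|+2|\mu|\|x\|)^2]$, which is finite by the Cauchy-Schwarz inequality. For all $n$ and $\lambda$ satisfying (3),*

$$P\big(\operatorname{sign}(\hat w)\ne\operatorname{sign}(\mu w)\big)\le2K^2\left(\frac{4Mn}{\lambda^2s^2}+\frac{E\|x\|^4}{n}\right). \tag{6}$$

*In particular, let $0\le k_1<1$, $0\le k_2\le1$ and $\max\{\frac{1+k_1}2,\frac{1+k_2}2\}<k_3<1$. If $\lambda=\Theta(n^{k_3})$, then*

$$P\big(\operatorname{sign}(\hat w)=\operatorname{sign}(\mu w)\big)\ge1-O\big(e^{-n^{k_1}}\big)-O\left(\frac1{n^{2k_3-1-k_2}s^2}\right). \tag{7}$$

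*Proof.* By Lemma 3.1, $E[b-Sv]=\Sigma(\theta-v)=t\zeta$. Thus $t\eta$ is the centered average of the i.i.d. vectors $x_i(y_i-x_i^Tv)$, and $S-\Sigma$ is the centered average of the i.i.d. matrices $x_ix_i^T$. Hence

$$E\|\eta\|^2\le\frac{M}{nt^2}=\frac{4Mn}{\lambda^2},\qquad E\|S-\Sigma\|^2\le\frac{E\|x\|^4}{n}.$$

By Proposition 3.3, a sign error implies $2K^2(\|\eta\|^2/s^2+\|S-\Sigma\|^2)\ge1$. Markov's inequality gives (6).

If $\lambda=\Theta(n^{k_3})$ with $k_3<1$, then $t\to0$, so (3) holds for large $n$. The right side of (6) is then $O(n^{1-2k_3}s^{-2})$, which implies (7) because $k_2\ge0$. □

Statement (7) is Theorem 3.4 of Zhang et al. (2016). There, $k_2$ is an exponent that depends on $g$ and is zero for linear $g$. Bound (6) shows that one may take $k_2=0$ for every admissible link, and may drop the exponential term.

For comparison, a witness proof with a random design has four tasks, even when specialized to the $\ell_1$ penalty in fixed dimension:

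1. Control the inverse of the random matrix $S_{rr}$.
2. Solve for a random candidate on the support and check its signs.
3. Check the optimality conditions off the support, which requires transferring the irrepresentable condition from $\Sigma$ to the sample.
4. Show that no other minimizer exists.

Inequality (5) replaces all four. It applies to every minimizer, and the irrepresentable condition is used only for $\Sigma$, in (4).

Gaussianity entered only through Lemma 3.1 and the finiteness of $E\|x\|^4$. So (6) holds for any i.i.d. data with finite fourth moments for which $\Sigma=E[xx^T]$ is invertible, $E[xy]=\mu\Sigma w$, and the irrepresentable condition holds.

The rest of this section is not needed for Theorem 3.4. Since Proposition 3.3 is deterministic, lighter tails improve the rate at once. In particular, we recover the classical exponential rate for linear links.

**Corollary 3.5.** *In the setting of (7), suppose that $|g(\tau)|\le C(1+|\tau|)$ for all $\tau$. Then the probability of a sign error is $O(\exp(-cs^2n^{2k_3-1}))$ for some $c>0$, and hence $O(e^{-n^{k_1}})$.*

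*Proof.* We have $t\eta=(b-Eb)-(S-\Sigma)v$ and $\|v\|\le2|\mu|$. For large $n$, Proposition 3.3 therefore shows that a sign error forces some entry of $b-Eb$ or $S-\Sigma$ to be at least $c_1st$ in absolute value, for a constant $c_1>0$.

Each entry is an average of $n$ i.i.d. centered variables whose moment generating function is finite near zero. By Bernstein's inequality (Vershynin, 2018, Section 2.8), such an average has absolute value at least $\delta\in(0,1]$ with probability at most $2e^{-c_2n\delta^2}$, where $c_2>0$ depends only on the law of the summands. Take $\delta=c_1st$ and sum over the $p+p^2$ entries. □

**Extension to Group Lasso.** Split the coordinates into blocks $a_{(j)}$, and replace $\|a\|_1$ in $(*)$ by $f(a)=\sum_j\omega_j\|a_{(j)}\|$ with fixed weights $\omega_j>0$. Let $J$ be the set of blocks on which $\theta$ is nonzero, and put $\gamma_{(j)}=\omega_j\theta_{(j)}/\|\theta_{(j)}\|$ for $j\in J$. Let $u$ equal $\Sigma_{JJ}^{-1}\gamma$ on these blocks and zero elsewhere. The group irrepresentable condition of Bach (2008) reads $\|(\Sigma u)_{(j)}\|\le(1-s)\omega_j$ for $j\notin J$.

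**Corollary 3.6.** *Suppose that this condition and the assumptions of Section 2 hold, and let $\lambda=\Theta(n^{k_3})$ with $\frac12<k_3<1$. With probability $1-O(n^{1-2k_3}s^{-2})$, the group Lasso selects exactly the blocks in $J$ and gives every nonzero coordinate of $\mu w$ its correct sign.*

*Proof.* Let $v=\theta-tu$ with $t$ small. Set $\zeta_{(j)}=\omega_jv_{(j)}/\|v_{(j)}\|$ for $j\in J$, and $\zeta_{(j)}=(\Sigma u)_{(j)}$ otherwise. Then $\zeta\in\partial f(v)$, and (1) and (2) hold with $f$ in place of the $\ell_1$ norm. Define $\eta,h,d,N$ as before.

A wrong sign at a nonzero coordinate of $\theta$ gives $\|h\|\ge1$. A selected block $j\notin J$ gives $\|\xi_{(j)}\|=\omega_j$, and so $\|d\|\ge s\omega_j$. Either error implies $N\ge s':=s\min(1,\min_j\omega_j)$, and (5) yields $K(\|\eta\|/s'+\|S-\Sigma\|)\ge1$.

Here $E\eta=\Sigma u-\zeta=O(t)$. For large $n$, an error therefore implies $2K(\|\eta-E\eta\|/s'+\|S-\Sigma\|)\ge1$. Markov's inequality applies as in Theorem 3.4. □

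## 4. Conclusion

The sign consistency theorem of Zhang, Ray and Guo follows from Brillinger's identity, the monotonicity of the subdifferential and a second moment bound. In this bound the link function affects the constants and the required sample size, but not the power of $n$. Like the original theorem, the result concerns fixed dimension. Because the proof uses Euclidean norms and the full spectrum of $\Sigma$, it does not replace the witness method when $p$ exceeds $n$.
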